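# Sequential Functional Calibration under Non-Probability Survey Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Mao and Kim (2022) weighted a non-probability sample by calibrating it to a reference sample over a reproducing kernel Hilbert space. They obtained a root-$n$ rate, without a limiting distribution, when the regression function and the density ratio both have tensor-product Sobolev smoothness above $d/2$. We construct range-restricted calibration weights in one pass through the sample. For every bounded continuous kernel and every covariate distribution, the calibration error is controlled by the product of two approximation errors, with no entropy or eigenvalue term. As a result, the weighted mean is asymptotically normal once the two smoothness indices $s,t>0$ satisfy $s+t>1/2$, whatever the dimension $d$. The weights depend neither on the responses nor on $s$ and $t$. The threshold is shown to be exact among response-free weights with a bounded design effect, and the optimal rate below it is determined, including its logarithmic factor. We also obtain a limiting distribution for the original weighted estimator.

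*Keywords:* Data integration; Double robustness; Mixed smoothness; Range-restricted weights; Reproducing kernel Hilbert space.

## 1 Introduction

A non-probability sample is cheap to collect, but the way its units were selected is unknown. When a reference probability sample records the same covariates, the selection bias can be removed by weighting (Chen, Li and Wu, 2020). Survey practice asks two things of the weights. They should be computed without the responses, so that one set serves all survey items, and they should stay in a prescribed range (Deville and Särndal, 1992).

Building on Wong and Chan (2018), Wang, Mao and Kim (2022), henceforth WMK, obtained such weights by uniform calibration over a tensor-product Sobolev space of order $l>d/2$. Their Theorem 1 gives the rate $O_p(n_B^{-1/2})$, where $n_B$ is the size of the reference sample. It assumes that the regression function $m$ and the density ratio $r^\star$ both belong to this reproducing kernel Hilbert space (RKHS), and that $N^{1/2}\ll n_B\ll N$ for the population size $N$. Their central limit theorem concerns a different estimator, which is augmented by a fitted regression.

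More is known for independent observations, in three directions.

The first concerns balancing weights. Hirshberg, Maleki and Zubizarreta (2019), the work closest to ours, proved efficiency of unrestricted kernel weights when $m$ is in the RKHS. A footnote in their first version anticipates that smoothness of the density ratio can compensate for a rougher $m$, and defers the question. Chan, Yam and Zhang (2016) treated sieve calibration under stronger smoothness. Hirshberg and Wager (2021) and Kim and Wang (2026) obtained normality through augmentation.

The second concerns minimal smoothness. For isotropic Hölder indices, Robins et al. (2009) showed that a root-$n$ rate requires their sum to be at least $d/2$. The higher-order estimators of Liu et al. (2017) are efficient above this boundary; see also Newey and Robins (2018). Those estimators rely on fitted regressions, sample splitting and inverted Gram matrices, and they do not deliver range-restricted weights.

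The third concerns positive quadrature weights on random nodes (Hayakawa, 2026; Neumayer, Schäfer and Ullrich, 2026). These results bound the worst-case error over an RKHS ball for a known target measure. They do not involve a trade-off between two unknown functions.

Our results differ from these in three respects. First, we bound the calibration error of range-restricted, response-free weights by a product of *approximation* errors, for an arbitrary kernel and covariate distribution. Neither $m$ nor $r^\star$ needs to be in the RKHS. We know of no earlier bound of this kind. Second, in the spaces used by WMK, the requirement $\min(s,t)>d/2$ becomes $s+t>1/2$, the rate becomes a normal limit, and the growth conditions on $n_B$ disappear. Third, we prove that no response-free weights with a bounded design effect have a lower threshold.

Section 2 describes the setting, and Section 3 defines the weights. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

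## 2 Motivation

### 2.1 Basic setup

The finite population consists of pairs $(x_i,y_i)$ with $x_i\in\mathcal X=[0,1]^d$ and
$$y_i=m(x_i)+\epsilon_i\qquad(i=1,\dots,N).$$
The target is $\bar Y_N=N^{-1}\sum_{i=1}^Ny_i$, and $N$ is known. We observe $(x_i,y_i)$ in a non-probability sample $A$ of size $n_A$. We observe $x_i$ and the inclusion probability $\pi_{B,i}$ in a probability sample $B$ of expected size $n_B$. The membership indicators are $\delta_{A,i}$ and $\delta_{B,i}$. Put $X=(x_1,\dots,x_N)$, $n=\min(n_A,n_B)\ge1$, and
$$P_Ng=N^{-1}\sum_{i=1}^Ng(x_i),\qquad \hat P_Bg=N^{-1}\sum_{i\in B}\pi_{B,i}^{-1}g(x_i).$$
The unweighted averages of $g$ over $A$ and its complement are $P_Ag$ and $P_{A^c}g$.

All probabilities are conditional on the set $A$, and we label the units so that $A=\{1,\dots,n_A\}$. Let $P_1$ and $P_0$ be the covariate laws inside and outside $A$, and write $P_jg=\int g\,dP_j$. Let $r^\star=dP_0/dP_1$ and $r_i^\star=r^\star(x_i)$.

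### 2.2 Uniform calibration

As in WMK, a vector $r=(r_i:i\in A)$ defines the weights $\omega_i=1+(N/n_A-1)r_i$. Their calibration error for a function $g$ is
$$D(r,g)=N^{-1}\sum_{i\in A}\omega_ig(x_i)-\hat P_Bg=\Big(1-\frac{n_A}N\Big)\Big\{\frac1{n_A}\sum_{i\in A}r_ig(x_i)-Tg\Big\},\tag{2.1}$$
where
$$Tg=\frac{N\hat P_Bg-n_AP_Ag}{N-n_A}=P_{A^c}g+\frac N{N-n_A}(\hat P_B-P_N)g.\tag{2.2}$$
The first expression in (2.2) shows that $T$ can be computed without linking the two samples.

Let $\mathcal H_l$ be the $d$-fold tensor product of the Sobolev space $W^{l,2}[0,1]$. The weights of WMK minimize
$$\sup_{u\in\mathcal H_l}\frac{D(r,u)^2-\lambda_1\|u\|_{\mathcal H_l}^2}{\|u\|_{AB}^2}-\lambda_2Q(r)\tag{2.3}$$
over $r\in[\xi_1,\xi_2]^{n_A}$. Here $\|u\|_{AB}^2$ is the mean square of $u$ over the pooled sample, and $Q(r)=1+n_A^{-1}\sum_{i\in A}r_i(\log r_i-1)$.

Their analysis compares the minimizer with $r^\star$. The calibration error of $r^\star$ is itself of order $n^{-1/2}$, so this comparison cannot show that $D(r,m)$ is negligible. It also says nothing about $m\notin\mathcal H_l$. We shall instead use a comparison vector that corrects its own random imbalance.

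### 2.3 Assumptions

Let $c_0>0$ and $C_0\ge1$ be constants. The range $[\xi_1,\xi_2]$ is either *finite*, with $0\le\xi_1<\xi_2<\infty$, or *unrestricted*, meaning the whole real line.

**A1.** The $x_i$ are independent, with law $P_1$ for $i\in A$ and $P_0$ otherwise. Moreover, $n_A\le(1-c_0)N$.

**A2.** The density ratio satisfies $r^\star\le C_0$ and $\xi_1+c_0\le r^\star\le\xi_2-c_0$.

**A3.** Given $X$, the $\delta_{B,i}$ are negatively associated, with means $\pi_{B,i}\ge c_0n_B/N$.

**A4.** Given $(X,B)$, the $\epsilon_i$ are independent with mean zero. Their variances $\sigma_i^2\le C_0$ do not depend on $B$.

The first part of A1 holds when an independent and identically distributed population selects itself into $A$ independently, as in WMK. Assumption A3 covers Poisson, simple random and rejective sampling, their stratified versions, and a census (Joag-Dev and Proschan, 1983; Bertail and Clémençon, 2016).

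Two details differ from WMK. The user's range must contain $r^\star$ with a margin. Also, since we condition on $A$, A3 makes explicit that the design of $B$ is unaffected by $A$.

## 3 Proposed method

Let $K$ be a continuous positive semidefinite kernel on $\mathcal X$ with $K(x,x)\le1$. It may depend on the sample sizes. Let $\mathcal H$ be its RKHS, $K_i=K(x_i,\cdot)$, and $\tau(x)=T\{K(x,\cdot)\}$. Then $Tu=\langle\tau,u\rangle_{\mathcal H}$ for $u\in\mathcal H$.

Choose $\lambda\in[n_A^{-1},1]$ and put $\eta=(n_A\lambda)^{-1}\le1$. Let $F$ be the projection of the real line onto $[\xi_1,\xi_2]$. Starting from $v_0=0$, compute
$$\hat r_i=F\{1+v_{i-1}(x_i)\},\qquad v_i=v_{i-1}+\eta(\tau-\hat r_iK_i)\qquad(i=1,\dots,n_A).\tag{3.1}$$
The proposed estimator is
$$\hat Y_N=N^{-1}\sum_{i\in A}\hat\omega_iy_i,\qquad\hat\omega_i=1+(N/n_A-1)\hat r_i.\tag{3.2}$$

The function $v_{i-1}$ records where the first $i-1$ units fall short of the reference sample. Unit $i$ receives more weight if it lies in such a region. No matrix is inverted and no optimization problem is solved. For a finite range, our default is $\lambda=(\log n)^2/n$.

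**Remark 1.** Several ingredients are borrowed. The link $F$ is the truncated linear link of Deville and Särndal (1992). Feeding back a running imbalance is the idea of kernel herding (Chen, Welling and Smola, 2010) and of the self-balancing walk (Alweiss, Liu and Sawhney, 2021). Recursion (3.1) is of Widrow–Hoff type, and we use the potential argument of Cesa-Bianchi, Long and Warmuth (1996). Without truncation, it unrolls into sums over increasing chains of units. These resemble the statistics of Kong and Valiant (2018) and higher-order influence functions.

**Remark 2.** The order of the units must not depend on the covariates, so a sorted file should be shuffled. One may also average the weights over several random orders. By convexity, this preserves their range and the bounds of Theorem 1.

## 4 Asymptotic theory

For $g\in L^2(P_1)$, define the approximation error
$$a_\lambda(g)=\inf_{u\in\mathcal H}\big\{P_1(g-u)^2+\lambda\|u\|_{\mathcal H}^2\big\}^{1/2}.$$
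It never exceeds $(P_1g^2)^{1/2}$, and it is at most $\lambda^{1/2}\|g\|_{\mathcal H}$ for $g\in\mathcal H$. In Lemma 1 and Theorem 1, the positive constants $c$ and $C$ depend only on $c_0$, $C_0$ and the range. In particular, they do not depend on $d$, $K$ or $P_1$.

The comparison vector follows the untruncated recursion, with $r^\star$ in place of the constant 1:
$$r_i^\circ=r_i^\star+z_{i-1}(x_i),\qquad z_i=z_{i-1}+\eta(\tau-r_i^\circ K_i),\qquad z_0=0.\tag{4.1}$$

**Lemma 1.** *Under A1–A3, for every $g\in L^2(P_1)$ and $i\in A$:*

1. $E\{D(r^\circ,g)^2\}\le Cn^{-1}a_\lambda(g)^2$;
2. $E(r_i^\circ-r_i^\star)^2\le C(n\lambda)^{-1}$;
3. $\Pr(|r_i^\circ-r_i^\star|>c_0)\le C\lambda^{-1}e^{-cn\lambda}$.

Lemma 1 is proved in Section S2. The key is an exact identity: weighting by $r^\circ$ equals weighting by $r^\star$ with a regression adjustment that is learned in the *reverse* order. The error of the latter has a martingale structure, as in online one-step estimation (van der Laan and Lendle, 2014).

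Let $\omega_i^\star=1+(N/n_A-1)r_i^\star$, and define $R_N$ by
$$\hat Y_N-\bar Y_N=(\hat P_B-P_N)m+N^{-1}\sum_{i=1}^N(\delta_{A,i}\omega_i^\star-1)\epsilon_i+R_N.\tag{4.2}$$
The first two terms are the error of the doubly robust estimator that knows both $m$ and $r^\star$. They have mean zero, and their second moments are $O(n^{-1})$ when $P_1m^2$ is bounded.

**Theorem 1.** *Assume A1–A4 and $m\in L^2(P_1)$. Put $\beta=a_\lambda(r^\star-1)+\rho$, where $\rho=\lambda^{-2}e^{-cn\lambda}$ for a finite range and $\rho=0$ for the unrestricted range. Then, for every $g\in L^2(P_1)$,*
$$E|D(\hat r,g)|\le C\,a_\lambda(g)\,(\beta+n^{-1/2}).\tag{4.3}$$
*Furthermore,*
$$E\Big\{n_A^{-1}\sum_{i\in A}(\hat r_i-r_i^\star)^2\Big\}\le C\{\beta^2+(n\lambda)^{-1}\},\tag{4.4}$$
$$E|R_N|\le C\,a_\lambda(m)(\beta+n^{-1/2})+Cn_A^{-1/2}\{\beta+(n\lambda)^{-1/2}\}.\tag{4.5}$$

Section S3 contains the proof. At the default $\lambda$, the term $\rho$ decays faster than every power of $n$.

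To compare with Theorem 1 of WMK, take their kernel, rescaled so that $K(x,x)\le1$, and their assumption $m,r^\star\in\mathcal H_l$. With the default $\lambda$, the calibration error for $m$ is $O_p\{n^{-1}(\log n)^2\}$, where their bound is $O_p(n^{-1/2})$. This holds for all $d$ and $l\ge1$, with no relation between $n_B$ and $N$. With the unrestricted range and $\lambda=1/n$, *either one* of $m\in\mathcal H_l$ and $r^\star\in\mathcal H_l$ already gives their root-$n$ rate.

For the limiting distribution, consider a sequence of populations with $n\to\infty$. Put
$$V_B=\operatorname{var}(\hat P_Bm\mid X),\qquad V_A=N^{-2}\sum_{i=1}^N(\delta_{A,i}\omega_i^\star-1)^2\sigma_i^2,\qquad V=V_A+V_B.$$
The next assumption concerns only the two leading terms of (4.2).

**A5.** For some $\delta>0$, $E(|\epsilon_i|^{2+\delta}\mid X,B)\le C_0$, and $(nV)^{-1}=O_p(1)$. Either $B$ is a census, or the law of $V_B^{-1/2}(\hat P_B-P_N)m$ given $X$ converges weakly to $N(0,1)$ in probability.

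**Theorem 2.** *Assume A1–A5, and use a finite range with $\lambda=(\log n)^2/n$. Suppose that $a_\lambda(m)$ and $a_\lambda(r^\star-1)$ tend to zero and that their product is $o(n^{-1/2})$. Then*
$$V^{-1/2}(\hat Y_N-\bar Y_N)\to N(0,1)\quad\text{in distribution}.$$

A fitted regression $\hat m$ is needed only for the standard error, and it may converge arbitrarily slowly.

**Corollary 1.** *In addition to the conditions of Theorem 2, suppose that $\sigma_i^2=\sigma^2(x_i)$ and $P_A(\hat m-m)^2=o_p(1)$. Let the design variance estimator $\hat V_B(\cdot)$ be a nonnegative quadratic form with $\hat V_B(m)=V_B+o_p(n^{-1})$ and $\hat V_B(\hat m-m)=o_p(n^{-1})$. Then $\hat V/V\to1$ in probability, where*
$$\hat V=\hat V_B(\hat m)+N^{-2}\sum_{i\in A}\hat\omega_i(\hat\omega_i-1)\{y_i-\hat m(x_i)\}^2.$$

Both statements are proved in Section S4.

We now fix $d$ and determine how much smoothness is needed. Let $\phi_1,\phi_2,\dots$ be the $d$-fold tensor products of $1$, $\sqrt2\cos(\pi kx)$ and $\sqrt2\sin(\pi kx)$, $k\ge1$. They are orthonormal under the uniform law on $[-1,1]^d$, and $\phi_j^2\le2^d$. If $\phi_j$ has frequencies $k_1,\dots,k_d$, put $\kappa_j=\prod_{p=1}^d(1+k_p)$. Order the basis so that $\kappa_j$ is nondecreasing. The standard count of hyperbolic crosses (Dũng, Temlyakov and Ullrich, 2018) gives
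$$\kappa_j^{-1}\asymp b(j),\qquad b(x)=x^{-1}\{\log(ex)\}^{d-1}.$$

For $s>0$, let $\|g\|_s^2$ be the infimum of $\sum_j\kappa_j^{2s}g_j^2$ over all representations $g=\sum_jg_j\phi_j$ on $\mathcal X$. This is the Sobolev norm of mixed smoothness $s$. For an integer $s=l$, it is equivalent to the norm of $\mathcal H_l$. A single kernel serves all $s$:
$$K^\ast(x,x')=\sum_j\mu_j\phi_j(x)\phi_j(x'),\qquad\mu_j=\frac{2^{-d-1}}{j\log^2(ej)}.\tag{4.6}$$

For the lower bound, call $(P_0,P_1)$ *regular* if both laws have densities with values in $[1/2,2]$. Let $\mathcal P_{s,t}$ consist of the regular models with $\|m\|_s\le1$ and $\|r^\star-1\|_t\le1$. Call real weights $(\omega_i)$ *$\Gamma$-stable* if they depend only on $A$, $B$ and $(x_i:i\in A\cup B)$, and if
$$E\Big(n_AN^{-2}\sum_{i\in A}\omega_i^2\Big)\le\Gamma\quad\text{for every regular }(P_0,P_1).$$
For weights summing to $N$, the quantity in parentheses is Kish's design effect. All response-free weights with a fixed finite range are stable, including those of WMK.

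**Theorem 3.** *Assume A1–A4, and let $s,t>0$.*

1. *Suppose that $\|m\|_s$, $\|r^\star-1\|_t$ and the density of $P_1$ are bounded by a constant. Use the kernel $K^\ast$, a finite range and $\lambda=(\log n)^2/n$. If $s+t>1/2$, the approximation conditions of Theorem 2 hold and $E|R_N|=o(n^{-1/2})$. If $s+t\le1/2$, then $E|\hat Y_N-\bar Y_N|\le n^{-(s+t)+o(1)}$. Both bounds are uniform over such models.*

2. *Let $B$ be a simple random sample. There are $c>0$ and $n_0$, depending only on $s,t,d,c_0,\Gamma$, such that for $n\ge n_0$ all $\Gamma$-stable weights satisfy*
$$\sup_{\mathcal P_{s,t}}\Big|E\Big(N^{-1}\sum_{i\in A}\omega_iy_i-\bar Y_N\Big)\Big|\ge c\,b(n)^{s+t}.$$

3. *If $s+t\le1/2$, there is a kernel for which (3.1), with the unrestricted range and $\lambda=1/n$, gives $\Gamma$-stable weights for a fixed $\Gamma$ and*
$$\sup_{\mathcal P_{s,t}}E|\hat Y_N-\bar Y_N|\le C\,b(n)^{s+t}.$$

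The proof is in Section S5. By parts 1 and 2, stable weights with bias $o(n^{-1/2})$ uniformly over $\mathcal P_{s,t}$ exist **if and only if $s+t>1/2$**. By parts 2 and 3, the best error of stable weights is otherwise of exact order $b(n)^{s+t}$.

**Remark 3.** The usual doubly robust argument multiplies two estimation errors (Chernozhukov et al., 2018). At the rates $n^{-s/(2s+1)}$ and $n^{-t/(2t+1)}$, it needs $st>1/4$. For $s=t$ this means $s>1/2$, whereas Theorem 3 needs $s>1/4$. Also, isotropic Sobolev smoothness $\alpha$ implies mixed smoothness $\alpha/d$. Theorem 3 therefore includes the case of two positive isotropic indices with sum above $d/2$, and for $d\ge2$ its classes are strictly larger.

Finally, the sequential weights can replace $r^\star$ as the comparison vector in (2.3). This yields the limiting distribution left open by WMK, for smaller tuning parameters than theirs.

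**Corollary 2.** *Assume A1–A4 with a finite range, $\xi_1>0$, $n_B\to\infty$ and $n_B=o(n_A)$. Let $m$ and $r^\star$ be bounded in $\mathcal H_l$, for any $d$ and any integer $l\ge1$. Let $\check Y_N$ be the weighted estimator defined by a minimizer of (2.3), where $\lambda_1\ge n_B^{-4/3}$, $\lambda_2\ge0$ and $\lambda_1+\lambda_2=o(n_B^{-1})$. Then*
$$\check Y_N-\bar Y_N=(\hat P_B-P_N)m+o_p(n_B^{-1/2}).$$
*If A5 also holds, then $V_B^{-1/2}(\check Y_N-\bar Y_N)\to N(0,1)$ in distribution.*

Section S6 gives the proof.

## 5 Concluding remarks

Calibrating one unit at a time produces bounded, response-free weights. To first order, the resulting estimator behaves like the doubly robust estimator with known nuisance functions, and it does so down to the exact smoothness threshold for stable weights.

The results have limits. The lower bound does not cover estimators that are nonlinear in the responses or that have a diverging design effect. Below the threshold, we attain the exact logarithmic factor only without truncation. With a finite range, we attain the optimal exponent. The study is theoretical, and the choice of $\lambda$ in moderate samples remains to be examined numerically.

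---

# Supplementary Material

## S1 Preliminary inequalities

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$. Since $K(x,x)\le1$, we have $\|u\|_\infty\le\|u\|$. Since $\eta\le1$, the linear map $u\mapsto u-\eta u(x_j)K_j$ is a contraction:
$$\|u-\eta u(x_j)K_j\|^2\le\|u\|^2-\eta u(x_j)^2.\tag{S1.1}$$

**Lemma S1.** *Under A3, for every function $g$ determined by $X$ and every $y>0$,*
$$E[\{(\hat P_B-P_N)g\}^2\mid X]\le Cn_B^{-1}P_Ng^2,$$
$$\Pr\{|(\hat P_B-P_N)g|>y\mid X\}\le4\exp\Big(-\frac{cn_By^2}{P_Ng^2+y\|g\|_\infty}\Big).$$

*Proof.* First let $g\ge0$. The summands $N^{-1}(\delta_{B,i}/\pi_{B,i}-1)g(x_i)$ are centred and negatively associated. They are bounded by $\|g\|_\infty/(c_0n_B)$, and their variances sum to at most $P_Ng^2/(c_0n_B)$.

Negative association makes their covariances nonpositive. It also bounds the moment generating function of their sum, at every real argument, by the product of the individual ones (Joag-Dev and Proschan, 1983). The variance bound and Bernstein's inequality therefore hold as under independence. For general $g$, treat the positive and negative parts separately. ∎

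**Lemma S2.** *Under A1–A2, with probability at least $1-4\lambda^{-1}e^{-N\lambda}$,*
$$P_Nu^2\le3(C_0P_1u^2+\lambda\|u\|^2)\quad\text{for all }u\in\mathcal H.\tag{S1.2}$$

*Proof.* We use the following case of Theorem 7.2.1 of Tropp (2015). Let $Y$ be a sum of independent positive semidefinite matrices, each of norm at most $L\le2$. If $EY\preceq M$ and $\|M\|=1$, then
$$\Pr(\|Y\|\ge3)\le2\operatorname{tr}(M)(e^2/27)^{1/L}.$$

Let $\hat\Sigma=N^{-1}\sum_{i=1}^NK_i\otimes K_i$ and $\Sigma=E\hat\Sigma$. Then $\operatorname{tr}\Sigma\le1$ and $\langle\Sigma u,u\rangle\le C_0P_1u^2$. Take
$$Y=(\Sigma+\lambda)^{-1/2}\hat\Sigma(\Sigma+\lambda)^{-1/2},\qquad L=(N\lambda)^{-1}.$$
Let $M$ be $\Sigma(\Sigma+\lambda)^{-1}$ with one largest eigenvalue raised to 1, so that $\operatorname{tr}M\le2/\lambda$.

Apply the inequality on the spans of increasing finite subsets of an eigenbasis of $\Sigma$, and pass to the monotone limit. Since $e^2/27<e^{-1}$, we obtain $\|Y\|\le3$ with the stated probability. This implies (S1.2). ∎

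We also use the inequality of Freedman (1975). If a martingale $M$ starts at zero, has increments bounded by $L$, and has predictable variation $\langle M\rangle$, then
$$\Pr(|M|>y,\ \langle M\rangle\le v)\le2\exp\{-y^2/(2v+2Ly)\}.$$

## S2 Proof of Lemma 1

For $q\le n_A$, put $S_q(g)=\sum_{j=1}^q\{r_j^\circ g(x_j)-Tg\}$. By (2.1) and (4.1),
$$D(r^\circ,g)=(1-n_A/N)\,n_A^{-1}S_{n_A}(g),\qquad r_{q+1}^\circ-r_{q+1}^\star=-\eta S_q(K_{q+1}).\tag{S2.1}$$

**Step 1: reversing the order.** Define functions $h_q,\dots,h_0$ by
$$h_q=g,\qquad h_{j-1}=h_j-\eta h_j(x_j)K_j.$$
Thus $h_j$ depends only on $g$ and $x_{j+1},\dots,x_q$. The function $u_j=g-h_j$ belongs to $\mathcal H$, and $u_q=0$. Using $z_{j-1}(x_j)=r_j^\circ-r_j^\star$, we have
$$\begin{aligned}
\langle z_j,u_j\rangle-\langle z_{j-1},u_{j-1}\rangle
&=\langle z_j-z_{j-1},u_j\rangle-\langle z_{j-1},u_{j-1}-u_j\rangle\\
&=\eta\{Tu_j-r_j^\circ u_j(x_j)-(r_j^\circ-r_j^\star)h_j(x_j)\}\\
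&=\eta\{r_j^\star h_j(x_j)-Th_j\}-\eta\{r_j^\circ g(x_j)-Tg\}.
\end{aligned}$$
The left side sums to zero over $j=1,\dots,q$, because $z_0=u_q=0$. Put $h=\sum_{j=1}^qh_j$. Then (2.2) gives
$$S_q(g)=M-(P_{A^c}-P_0)h-\frac N{N-n_A}(\hat P_B-P_N)h,\tag{S2.2}$$
where
$$M=\sum_{j=1}^q\{r_j^\star h_j(x_j)-P_0h_j\}.$$
Since $P_1(r^\star h_j)=P_0h_j$, the terms of $M$ are martingale differences when read from $j=q$ down to $j=1$.

**Step 2: the size of the residuals.** Let $g$ be nonrandom. Fix $u\in\mathcal H$ and put $f=g-u$. Then $h_j-f\in\mathcal H$ and $h_q-f=u$. Moreover,
$$\begin{aligned}
\|h_{j-1}-f\|^2&\le\|h_j-f\|^2-2\eta h_j(x_j)\{h_j(x_j)-f(x_j)\}+\eta^2h_j(x_j)^2\\
&\le\|h_j-f\|^2-\tfrac12\eta h_j(x_j)^2+2\eta f(x_j)^2.
\end{aligned}$$
Sum over $j$, take expectations, and minimize over $u$. Because $h_j$ is independent of $x_j$ and $\eta^{-1}=n_A\lambda$,
$$H:=\sum_{j=1}^qE(P_1h_j^2)\le4n_Aa_\lambda(g)^2.\tag{S2.3}$$

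**Step 3: the residuals at the population points.** If $p\notin\{j+1,\dots,q\}$, then $x_p$ is independent of $h_j$. Hence $Eh_j(x_p)^2\le C_0E(P_1h_j^2)$.

For $j<p\le q$, we use a replace-one argument, as in Hardt, Recht and Singer (2016). Let $h_j'$ be computed with an independent copy $x_p'$ in place of $x_p$. The two recursions agree at $h_p$, and by (S1.1) the later steps contract their difference. Therefore
$$\|h_j-h_j'\|\le\eta\{|h_p(x_p)|+|h_p(x_p')|\}.$$
The function $h_j'$ is independent of $x_p$ and has the law of $h_j$, so
$$Eh_j(x_p)^2\le2E(P_1h_j^2)+8\eta^2E(P_1h_p^2).$$
Averaging over $p$ and summing over $j$ gives
$$\sum_{j=1}^qE(P_Nh_j^2)\le CH.\tag{S2.4}$$

**Step 4: parts 1 and 2.** We bound the three terms of (S2.2), using $h^2\le n_A\sum_jh_j^2$.

- Orthogonality of martingale differences gives $EM^2\le C_0^2H$.
- The covariates outside $A$ are independent of $h$, and $N-n_A\ge c_0N$. The second term thus has second moment at most $Cn_AH/N$.
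- By Lemma S1 and (S2.4), the third term has second moment at most $Cn_AH/n_B$.

It follows that
$$ES_q(g)^2\le Cn_AH/n.\tag{S2.5}$$
Together with (S2.1) and (S2.3), this proves part 1.

For part 2, the case $i=1$ is trivial. For $i=q+1$, condition on $x_{q+1}$ and take $g=K_{q+1}$. Then $a_\lambda(g)^2\le\lambda$, so $H\le4n_A\lambda$. Also $\|h_j\|\le1$ by (S1.1).

The only change in Step 3 concerns unit $q+1$, which contributes at most $1/N$ to each $P_Nh_j^2$. Hence (S2.4) and (S2.5) hold with $H+1\le5n_A\lambda$ in place of $H$. Multiplying (S2.5) by $\eta^2$ proves part 2.

**Step 5: part 3.** Keep $g=K_{q+1}$. By (S1.1), the variables $U_j=h_j(x_j)^2$ lie in $[0,1]$ and sum to at most $1/\eta$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$E(e^{-U_j}\mid x_{j+1},\dots,x_{q+1})\le\exp(-P_1h_j^2/2).$$
Iterating gives $E\exp\{\sum_j(P_1h_j^2/2-U_j)\}\le1$. By Markov's inequality, the event
$$\mathcal E=\Big\{\sum_{j=1}^qP_1h_j^2\le4/\eta\Big\}$$
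has probability at least $1-e^{-1/\eta}$. We always have $\|\eta h\|\le1/\lambda$, and on $\mathcal E$ we have $P_1(\eta h)^2\le4/\lambda$.

Multiply (S2.2) by $\eta$. We bound the probability that each term exceeds $c_0/3$ in absolute value while $\mathcal E$ and (S1.2) hold.

- The martingale $\eta M$ has increments bounded by $C\eta$, and its predictable variation is at most $C\eta$ on $\mathcal E$. Freedman's inequality gives $2e^{-cn_A\lambda}$.
- For the second term, Bernstein's inequality, conditional on the covariates in $A$, gives $2e^{-cN\lambda}$.
- For the third term, $\mathcal E$ and (S1.2) are determined by $X$ and imply $P_N(\eta h)^2\le C/\lambda$. Lemma S1 gives $4e^{-cn_B\lambda}$.

Adding the probabilities that $\mathcal E$ or (S1.2) fails proves part 3. ∎

## S3 Proof of Theorem 1

**Step 1: a pathwise comparison.** Put
$$e_i=\hat r_i-r_i^\circ,\qquad w_i=v_i-z_i,\qquad p_i=1+v_{i-1}(x_i).$$
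The reference sample cancels when (4.1) is subtracted from (3.1):
$$w_i=w_{i-1}-\eta e_iK_i,\qquad w_0=0.\tag{S3.1}$$
Define $\nu_i=\max\{0,-e_i(p_i-\hat r_i)\}$. Since $\hat r_i$ is the projection of $p_i$ onto $[\xi_1,\xi_2]$, we have $\nu_i=0$ whenever $r_i^\circ$ lies in this interval.

Fix $u\in\mathcal H$ and put $f=r^\star-1-u$. Then $(w_{i-1}-u)(x_i)=p_i-r_i^\circ+f(x_i)$, so
$$e_i\,(w_{i-1}-u)(x_i)\ge e_i^2+e_if(x_i)-\nu_i.$$
Expanding the square in (S3.1) and using $\eta\le1$ gives
$$\|w_i-u\|^2\le\|w_{i-1}-u\|^2-\tfrac12\eta e_i^2+2\eta f(x_i)^2+2\eta\nu_i.$$
Sum over $i\in A$ and multiply by $\lambda$:
$$\lambda\|w_{n_A}-u\|^2+\frac1{2n_A}\sum_{i\in A}e_i^2\le\lambda\|u\|^2+2P_Af^2+\frac2{n_A}\sum_{i\in A}\nu_i.\tag{S3.2}$$

**Step 2: the cost of truncation.** For the unrestricted range, $\nu_i=0$. For a finite range, put $W=1+\hat P_B1$. The tail bound of Lemma S1 gives $EW^4\le C$, and (2.2) gives $\|\tau\|\le CW$.

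Recursion (3.1) yields $\|v_i\|\le CW/\lambda$. Recursion (4.1) and the contraction (S1.1) yield $\|z_i\|\le CW/\lambda$. By A2, therefore,
$$\nu_i\le CW^2\lambda^{-2}\,1\{|r_i^\circ-r_i^\star|>c_0\}.$$
The Cauchy–Schwarz inequality and part 3 of Lemma 1 give $E\nu_i\le C\rho^2$, once the constant $c$ in $\rho$ is chosen small enough.

Now take expectations in (S3.2), use $\|w_{n_A}\|^2\le2\|w_{n_A}-u\|^2+2\|u\|^2$, and minimize over $u$. This gives
$$E\Big(n_A^{-1}\sum_{i\in A}e_i^2+\lambda\|w_{n_A}\|^2\Big)\le C\beta^2.\tag{S3.3}$$
Combined with part 2 of Lemma 1, it proves (4.4).

**Step 3: the product bound.** By (S3.1), for every $u\in\mathcal H$,
$$n_A^{-1}\sum_{i\in A}e_ig(x_i)=n_A^{-1}\sum_{i\in A}e_i(g-u)(x_i)-\lambda\langle w_{n_A},u\rangle.$$
The right side is bounded in absolute value by
$$\Big(n_A^{-1}\sum_{i\in A}e_i^2+\lambda\|w_{n_A}\|^2\Big)^{1/2}\big\{P_A(g-u)^2+\lambda\|u\|^2\big\}^{1/2}.$$
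Take expectations, apply the Cauchy–Schwarz inequality and (S3.3), and minimize over $u$. We obtain
$$E|D(\hat r,g)-D(r^\circ,g)|\le C\beta\,a_\lambda(g).$$
Part 1 of Lemma 1 now gives (4.3).

Finally,
$$R_N=D(\hat r,m)+(1-n_A/N)\,n_A^{-1}\sum_{i\in A}(\hat r_i-r_i^\star)\epsilon_i.$$
The weights are functions of $(X,B)$. By A4 and (4.4), the last term has second moment at most $Cn_A^{-1}\{\beta^2+(n\lambda)^{-1}\}$. This proves (4.5). ∎

## S4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By (4.5) and A5, $R_N=o_p(V^{1/2})$. Let $L_B$ and $L_A$ be the first and second terms on the right side of (4.2). Both $V_A$ and $V_B$ are functions of $X$.

The coefficients of the $\epsilon_i$ in $L_A$ are bounded by $C/n_A$ on $A$ and by $1/N$ elsewhere. Hence the conditional Lyapunov sum of $V^{-1/2}L_A$ is at most
$$Cn_A^{-1-\delta}V^{-1-\delta/2}=o_p(1).$$
It follows that, for every real $y$,
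$$E\{\exp(\mathrm iyL_A/V^{1/2})\mid X,B\}=\exp\{-y^2V_A/(2V)\}+o_p(1).$$
Weak convergence gives uniform convergence of characteristic functions on compact sets, and $V_B\le V$. Thus A5 yields
$$E\{\exp(\mathrm iyL_B/V^{1/2})\mid X\}=\exp\{-y^2V_B/(2V)\}+o_p(1).$$
Condition first on $(X,B)$ and then on $X$. By bounded convergence, the characteristic function of $(L_A+L_B)/V^{1/2}$ tends to $e^{-y^2/2}$. ∎

*Proof of Corollary 1.* The square root of $\hat V_B$ is a seminorm, so $\hat V_B(\hat m)=V_B+o_p(V)$.

In the second term of $\hat V$, the coefficients $N^{-2}\hat\omega_i(\hat\omega_i-1)$ lie in $[0,Cn_A^{-2}]$. We make three successive replacements, each at a cost of $o_p(n_A^{-1})$.

- Replace $y_i-\hat m(x_i)$ by $\epsilon_i$, using the Cauchy–Schwarz inequality and $P_A(\hat m-m)^2=o_p(1)$.
- Replace $\epsilon_i^2$ by $\sigma_i^2$, using the conditional weak law for independent variables with bounded moments of order $1+\delta/2$.
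- Replace $\hat\omega_i$ by $\omega_i^\star$, using (4.4).

The resulting expression differs from $V_A$ by
$$N^{-2}(N-n_A)\{P_A(r^\star\sigma^2)-P_{A^c}\sigma^2\}.$$
Both averages have mean $P_0\sigma^2$ and vanishing variance, so this difference is $o_p(N^{-1})$. Since $(nV)^{-1}=O_p(1)$, all the errors are $o_p(V)$. ∎

## S5 Proof of Theorem 3

In this section, constants may also depend on $s$, $t$, $d$, $\Gamma$ and the assumed bounds.

### Parts 1 and 3

Consider any kernel $\sum_j\mu_j\phi_j(x)\phi_j(x')$ with $\mu_j\ge0$ and $\sum_j\mu_j\le2^{-d}$. Its RKHS contains $\sum_jg_j\phi_j$, with squared norm at most $\sum_jg_j^2/\mu_j$, whenever this sum is finite. Approximate $g$ by the terms with $\mu_j\ge\lambda$. If $P_1$ has a bounded density, this gives
$$a_\lambda(g)^2\le C\|g\|_s^2\,\sup_j\big\{b(j)^{2s}\min(1,\lambda/\mu_j)\big\}.\tag{S5.1}$$

For part 1, let $0<s'<\min(s,1/2)$ and $0<t'<\min(t,1/2)$. Use (4.6) and the inequality $\min(1,y)\le y^{2s'}$ in (S5.1). This gives $a_\lambda(m)\le C\lambda^{s'}$, and likewise $a_\lambda(r^\star-1)\le C\lambda^{t'}$.

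If $s+t>1/2$, we can choose $s'+t'>1/2$. Otherwise, we can choose $s'+t'$ arbitrarily close to $s+t$. Both assertions now follow from (4.2) and (4.5).

For part 3, put $\alpha=2\max(s,t)<1$ and
$$\mu_j=2^{-d}(1-\alpha)n^{\alpha-1}j^{-\alpha}1(j\le n).$$
For $j\le n$, we have $\lambda/\mu_j\le C(j/n)^\alpha$ and $b(j)\le(n/j)b(n)$. For $j>n$, we have $b(j)\le Cb(n)$. Hence (S5.1) gives
$$a_\lambda(m)\le Cb(n)^s,\qquad a_\lambda(r^\star-1)\le Cb(n)^t.$$
Since $\rho=0$ and $n^{-1/2}\le b(n)^{s+t}$, the error bound follows from (4.2) and (4.5). For every regular pair, $r^\star\le4$ and $a_\lambda(r^\star-1)\le3$. Thus (4.4) gives stability.

### Part 2

We put a Gaussian prior on the model and integrate by parts. A similar device underlies the score attack of Cai, Wang and Zhang (2023).

**Step 1: the prior.** Let $J=2\lceil Ln\rceil$, where $L\ge1$ is a constant chosen below. Take the $J/2$ vectors $k\in\{1,2,\dots\}^d$ with the smallest products of coordinates. Let $\psi_1,\dots,\psi_J$ be the corresponding functions $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$. They are orthonormal on $\mathcal X$, integrate to zero, and satisfy $\sum_j\psi_j^2=J$.

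For $\theta\sim N(0,I_J)$, put
$$G=J^{-1/2}\sum_j\theta_j\psi_j,\qquad\Lambda(x,x')=J^{-1}\sum_j\psi_j(x)\psi_j(x').$$
Then $G(x)\sim N(0,1)$, $\Lambda(x,x)=1$ and $\int\Lambda(x,x')^2dx'=1/J$.

Let $\zeta=c_1b(J)^t$ for a small constant $c_1>0$, and define the density
$$f_\theta=Z_\theta^{-1}\exp\{\ell(\zeta G)\},$$
where $Z_\theta$ is the normalizing constant. The function $\ell$ is fixed and smooth, with $|\ell|\le1/3$ and two bounded derivatives. Hence $1/2\le f_\theta\le2$ for every $\theta$. The remaining choices depend on which sample is smaller.

| Case | $\ell(z)$ on $[-0.1,0.1]$ | Density of $P_1$ | Density of $P_0$ | $m_\theta$ | $I$ |
|---|---|---|---|---|---|
| $n_B<n_A$ | $\log(1+z)$ | $1$ | $f_\theta$ | $G$ | $B\setminus A$ |
| $n_A\le n_B$ | $-\log(1-z)$ | $f_\theta$ | $1$ | $G-\zeta$ | $A$ |

In both cases $\ell'(0)=1$. The set $I$ indexes the observed covariates with density $f_\theta$, and $|I|\le n$.

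**Step 2: the average bias.** Expectations now include the prior. Define
$$\chi(x,x')=\ell'\{\zeta G(x')\}\Lambda(x,x')-\int\ell'(\zeta G)\Lambda(x,\cdot)f_\theta.$$
Direct differentiation gives
$$J^{-1/2}\sum_j\psi_j(x)\,\partial_{\theta_j}\log f_\theta(x')=\zeta\chi(x,x').$$
For a square-integrable function $U$ of $B$ and the observed covariates, Gaussian integration by parts gives
$$E(\theta_jU)=E\Big\{U\sum_{p\in I}\partial_{\theta_j}\log f_\theta(x_p)\Big\}.$$
This is legitimate because, for fixed $N$, the likelihood is bounded above and below and has bounded derivatives in $\theta$.

Put $\gamma_i=\omega_i/N$, and apply the formula to $U=\gamma_i\psi_j(x_i)$. Summing over $i$ and $j$ yields
$$E\sum_{i\in A}\gamma_iG(x_i)=\zeta\,E\sum_{i\in A}\gamma_i\sum_{p\in I}\chi(x_i,x_p).\tag{S5.2}$$

Given $\theta$, $B$ and $x_i$, the terms $\chi(x_i,x_p)$ with $p\ne i$ are independent and centred, with variances at most $C/J$. Stability gives $E\sum_i\gamma_i^2\le\Gamma/n_A$. By the Cauchy–Schwarz inequality, these terms contribute at most $C\zeta(n/J)^{1/2}$ to (S5.2) in absolute value.

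Terms with $p=i$ occur only in the second case. They satisfy
$$|\chi(x_i,x_i)-1|\le C\{\zeta|G(x_i)|+J^{-1/2}\},\qquad EG(x_i)^2\le2.$$
Their contribution is therefore $\zeta E\sum_i\gamma_i+O(\zeta^2+\zeta J^{-1/2})$. The shift in $m_\theta$ cancels the first of these terms. Thus, in both cases,
$$E\sum_{i\in A}\gamma_im_\theta(x_i)=O\{\zeta^2+\zeta(n/J)^{1/2}\}.\tag{S5.3}$$

The same integration by parts, for one observation from $f_\theta$ with weight 1, gives
$$E\int Gf_\theta=\zeta+O(\zeta^2+\zeta J^{-1/2}).$$
Since $\int G=0$, the mean $E\bar Y_N$ equals $(1-n_A/N)\zeta$ in the first case and $-(1-n_A/N)\zeta$ in the second, up to the same error.

Let $\mathrm{Bias}(\theta)$ be the bias of the weighted estimator in the model indexed by $\theta$. The constants in the error terms do not depend on $L$. Moreover, $1-n_A/N\ge c_0$ and $\zeta\to0$. Choosing first $L$ and then $n$ large, we obtain from (S5.3) that
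$$|E\,\mathrm{Bias}(\theta)|\ge c_0\zeta/2.\tag{S5.4}$$

**Step 3: restriction to the smoothness class.** Let
$$\Theta=\{\theta:\ |\theta|^2\le2J,\ \zeta\|G\|_\infty\le0.1\}.$$
If $|\theta|^2\le2J$, then $|\nabla G|\le CJ^{3/2}$. A chi-square tail bound and a union bound over a grid of mesh $J^{-2}$ give, for large $n$,
$$\Pr(\Theta^c)\le e^{-cJ}+CJ^{2d}e^{-c/\zeta^2}.$$
Since $t>0$, this decays faster than every power of $J$.

Stability and the Cauchy–Schwarz inequality give $|\mathrm{Bias}(\theta)|\le C(1+|\theta|J^{-1/2})$ for every $\theta$. Hence $\Theta^c$ contributes $o(\zeta)$ to (S5.4). Some $\theta\in\Theta$ therefore satisfies $|\mathrm{Bias}(\theta)|\ge c_0\zeta/4$.

Fix this $\theta$. By the count of hyperbolic crosses, $G$ is a combination of basis functions $\phi_j$ with $\kappa_j\le C/b(J)$. Its mean square is at most 2, so
$$\|G\|_s\le Cb(J)^{-s},\qquad\|\zeta G\|_t\le Cc_1.$$
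In the first case, $r^\star=1+\zeta G$. In the second, $r^\star=Z_\theta(1-\zeta G)$ with $|Z_\theta-1|\le C\zeta$. Thus $\|r^\star-1\|_t\le1$ for small $c_1$ and large $n$.

Finally, multiply $m_\theta$ by $c\,b(J)^s$, with $c$ small enough that its norm is at most 1. The resulting model belongs to $\mathcal P_{s,t}$. The weights do not depend on the responses, so the bias is linear in $m$. Its absolute value is at least $c\,b(J)^{s+t}$, and $b(J)\asymp b(n)$. ∎

## S6 Proof of Corollary 2

Here $n=n_B$ eventually. Let $\hat r$ be given by (3.1), with the kernel $K^\ast$, the default $\lambda$, and the same range as in (2.3). We first bound
$$\Delta=\sup\{|D(\hat r,u)|:\|u\|_{\mathcal H_l}\le1\}.$$
Every such $u$ has a uniformly convergent expansion $\sum_ju_j\phi_j$ with $\sum_j\kappa_j^{2l}u_j^2\le C$. Hence
$$\Delta^2\le C\sum_j\kappa_j^{-2l}D(\hat r,\phi_j)^2.$$

Let $g_\theta=\sum_{j\le M}\theta_j\kappa_j^{-l}\phi_j$, where the $\theta_j$ are independent standard normal variables, independent of the data. Then
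$$E_\theta|D(\hat r,g_\theta)|=(2/\pi)^{1/2}\Big\{\sum_{j\le M}\kappa_j^{-2l}D(\hat r,\phi_j)^2\Big\}^{1/2}.$$
Approximate $g_\theta$ by its terms with $\mu_j\ge\lambda$. Since $\phi_j^2\le2^d$ and $l\ge1$, for every $P_1$ we have
$$E_\theta a_\lambda(g_\theta)^2\le C\sum_j\kappa_j^{-2l}\min(1,\lambda/\mu_j)\le C\lambda^{1/2}\sum_j\kappa_j^{-2}\mu_j^{-1/2}\le C\lambda^{1/2}.$$
Also $\mu_j^{-1}\le C\kappa_j^{2l}$. Thus $r^\star-1$ is bounded in the RKHS of $K^\ast$, and $\beta\le C\lambda^{1/2}$.

Apply (4.3) for each $\theta$, average over $\theta$, and let $M\to\infty$. This gives $E\Delta\le C\lambda^{3/4}$. Since $\lambda^{3/2}=o(n^{-4/3})$, the event $\{\Delta^2\le\lambda_1\}$ has probability tending to one.

On this event, the supremum in (2.3) is nonpositive at $\hat r$. The function $Q$ is bounded on the range, so the supremum is at most $C\lambda_2$ at the minimizer $\check r$. Consequently,
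$$D(\check r,m)^2\le\lambda_1\|m\|_{\mathcal H_l}^2+C\lambda_2\|m\|_{AB}^2=o(n_B^{-1}).$$
This inequality is trivial if $m$ vanishes on the pooled sample.

By A4 and the range restriction, the weights $\check\omega_i$ defined by $\check r$ satisfy
$$N^{-1}\sum_{i=1}^N(\delta_{A,i}\check\omega_i-1)\epsilon_i=O_p(n_A^{-1/2})=o_p(n_B^{-1/2}).$$
The expansion follows. Finally, $V_A\le C/n_A$, so A5 gives $(n_BV_B)^{-1}=O_p(1)$ and hence the normal limit. ∎
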